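# A Short Proof of a Corrected Generalization Bound for the Orthogonal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Xu, He, Shen and Jaakkola (2022), a generalization bound for classifier orthogonalization. The theorem is false as stated, so it has no proof at full strength. It already fails for a family of two classifiers. We give a short proof of a corrected bound, based on one pointwise identity. For convex or well-specified families, and under the overlap condition used in the original argument, the correction adds a single square-root term to the published bound. We show that this term is necessary up to an absolute constant. For the same families, the published rate does hold when the error is measured in KL divergence.

## 1 Introduction

A predictor is often required to ignore information that another predictor uses. A credit score should not depend on a protected attribute, and a discriminator in style transfer should overlook the style being changed. Xu et al. (2022) handle such tasks by *classifier orthogonalization*. One trains a *full classifier*, divides its output by that of a given *principal classifier* $w_1$, and renormalizes. Their Theorem 1 says that a generalization bound $\varepsilon$ for the full classifier yields the bound $(1+\gamma)\varepsilon$ after this operation, where $\gamma$ is an overlap constant.

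When $w_1$ is uninformative, the operation does nothing and the bound carries over. In general, however, two classifiers of equal risk can have different risks after orthogonalization, and empirical risk minimization may return either of them. This gives a counterexample to the theorem (Proposition 1).

We therefore do not prove the published statement. We prove a corrected one (Theorem 1), which for convex or well-specified families gives the bound
$$
(1+\gamma)\varepsilon+\sqrt{2\gamma\varepsilon}.
$$
The original argument reweights a log-likelihood ratio, which fails because the logarithm changes sign. We reweight the nonnegative function $t-1-\log t$ instead. This also removes the need for extremal labels, separate upper and lower estimates, and a uniform prior. The extra term has the right order in both $\gamma$ and $\varepsilon$ (Proposition 3).

## 2 Notations and Definition

**Symbols.** The data $X$ has a label $Y$ in a finite set $\mathcal Y$ of size $C$, with prior $\pi_y>0$. A classifier $w$ assigns to each $x$ a probability vector $(w(x)_y)_{y\in\mathcal Y}$. The full classifier is $w_x(x)_y=p(y|x)$. For a classifier $w_1$ with positive entries, put
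$$
(w\setminus w_1)(x)_y=\frac{\pi_y\,w(x)_y/w_1(x)_y}{\sum_j \pi_j\,w(x)_j/w_1(x)_j}. \tag{1}
$$

**Risks.** Let $R(w)=-\mathbb E\log w(X)_Y$, and let $\hat R(w)$ be its empirical version on $n$ iid samples $(x_t,y_t)$. Throughout, $\mathcal W$ is a family of classifiers with values in $(m,1-m)^C$, where $0<m<\frac12$. We write $\hat w$ and $w^*$ for minimizers of $\hat R$ and $R$ over $\mathcal W$. As usual, we assume that they exist and that suprema over $\mathcal W$ are measurable. The quantity to be bounded is $G(\hat w)$, where
$$
G(w)=R(w\setminus w_1)-R(w^*\setminus w_1).
$$
The two losses differ by a bounded function, and we read $G(w)$ as the expectation of that difference. For $\delta\in(0,1)$ and independent uniform signs $\sigma_t$, set
$$
\mathfrak R_n=\mathbb E\sup_{w\in\mathcal W}\frac1n\sum_{t=1}^n\sigma_t\log w(x_t)_{y_t},
\qquad
\varepsilon=2\mathfrak R_n+2\log\frac1m\,\sqrt{\frac{2\log(1/\delta)}{n}} .
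$$
Xu et al. do not fix a convention for the Rademacher complexity of a vector-valued family. We use the complexity of the loss class, to which their proof applies the uniform deviation bound.

**Definition 1** (Xu et al., 2022). The variables $Z_1,Z_2$ are *orthogonal* if they are conditionally independent given $Y$ and $X=f(Z_1,Z_2)$ for a diffeomorphism $f$. Writing $Z_i=z_i(X)$, the principal and orthogonal classifiers are $w_i(x)_y=\Pr(Y=y\mid Z_i=z_i(x))$ for $i=1$ and $i=2$, respectively.

The corrected bound involves one more quantity.

**Definition 2.** The *defect* of $\mathcal W$ is
$$
\kappa=\sup_{w\in\mathcal W}\mathbb E\,\frac{w(X)_Y}{w^*(X)_Y}-1\ \ge 0 .
$$

**Remark.** The defect is zero in two standard cases (Li, 1999; van Erven et al., 2015, Example 2.2).

1. Suppose $\mathcal W$ is *well specified*, meaning $w_x\in\mathcal W$. Then $w^*=w_x$ almost surely, and each expectation above equals $\mathbb E\sum_y w(X)_y=1$.
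2. Suppose $\mathcal W$ is convex. The right derivative of $s\mapsto R((1-s)w^*+sw)$ at $0$ is nonnegative, and it equals $1-\mathbb E[w(X)_Y/w^*(X)_Y]$.

## 3 Bounding the Risk of the Orthogonal Classifier

### 3.1 Classifier orthogonalization

The population identity behind the method is correct, and it can be derived without Jacobians. For orthogonal $Z_1,Z_2$ and measurable sets $A,B$,
$$
\Pr(Z_1\in A,\,Z_2\in B,\,Y=y)=\Pr(Z_1\in A,\,Y=y)\,\Pr(Z_2\in B,\,Y=y)/\pi_y .
$$
Thus $(Z_1,Z_2,Y)$ has density $p(y|z_1)p(y|z_2)/\pi_y$ with respect to the product of the laws of $Z_1$ and $Z_2$ and counting measure. Conditioning on $X$ is the same as conditioning on $(Z_1,Z_2)$. Hence, as a function of $y$,
$$
w_x(x)_y\propto w_1(x)_y\,w_2(x)_y/\pi_y .
$$
This is the classical product rule (Kittler et al., 1998). For positive $w_1$ it gives $w_2=w_x\setminus w_1$ almost surely. The right side does not involve the choice of $Z_2$, which is the uniqueness asserted in Theorem 2 of Xu et al. (2022).

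### 3.2 The published bound

In our notation, the finite-sample statement reads as follows.

**Claim** (Xu et al., 2022, Theorem 1). *If $\pi$ is uniform and $0<1/p(x|y)<\gamma$ for all $x,y$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
|G(\hat w)|\le(1+\gamma)\varepsilon .
$$

Its proof uses the condition $1/p(y|x)\le\gamma$ in place of the printed one. The printed $\gamma$ can be made arbitrarily small by shrinking the input space, which changes no risk. The claim fails even when both conditions hold.

**Proposition 1.** *There is a distribution with orthogonal $Z_1,Z_2$, smooth densities, uniform binary labels and $1/p(x|y),\,1/p(y|x)<10$, for which the following holds. The family $\mathcal W=\{w_1,w_2\}$ takes values in $(\frac14,\frac34)^2$, and for every $n$,*
$$
\Pr\big(|G(\hat w)|\ge\tfrac1{16}\big)=\tfrac12 .
$$
*The Claim therefore fails for $\gamma=10$, $m=\delta=\frac14$ and every $n\ge2^{20}$. For each such $n$, it also fails for a two-element family whose risk minimizer is unique.*

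The proof is in Appendix A.1. The first example does not depend on $n$. It therefore refutes the Claim under any convention in which the complexity of a fixed bounded two-element family tends to zero.

The error is in Step 2 of the published proof. With $r=\hat w(X)_Y/w^*(X)_Y$ and a weight $0\le\phi\le\gamma$, that step uses
$$
|\mathbb E[\phi\log r]|\le\gamma\,|\mathbb E\log r| .
$$
This would be valid if $\log r$ had constant sign. But two distinct probability vectors always have coordinate ratios on both sides of $1$.

### 3.3 The corrected bound

We keep the overlap condition used in the published proof. The prior and the positive classifier $w_1$ are now arbitrary.

**Theorem 1.** *Assume $1/p(y|x)\le\gamma$ for all $x,y$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, both of the following hold:*
$$
|G(\hat w)|\le\varepsilon+\gamma(\varepsilon+\kappa)+\sqrt{2\gamma(\varepsilon+\kappa)}, \tag{2}
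$$
$$
\mathbb E_X\,\mathrm{KL}\big((w^*\setminus w_1)(X)\,\big\|\,(\hat w\setminus w_1)(X)\big)\le\gamma(\varepsilon+\kappa). \tag{3}
$$
*If $\mathcal W$ is convex or well specified, the right sides are $(1+\gamma)\varepsilon+\sqrt{2\gamma\varepsilon}$ and $\gamma\varepsilon$.*

The proof is in Appendix A.2. For a well-specified family the overlap condition is automatic with $\gamma=1/m$. In the setting of Definition 1 we then have $w^*\setminus w_1=w_2$. So (3) says that the learned classifier approaches the true orthogonal classifier in KL divergence at the published rate.

One can also drop the overlap condition and pay with the approximation error instead. The next bound holds, in particular, under the hypotheses of the Claim exactly as printed.

**Proposition 2.** *Let $\alpha=R(w^*)-R(w_x)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
|G(\hat w)|\le\varepsilon+4\sqrt{(\alpha+\varepsilon)/m}.
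$$

The proof is in Appendix A.3. By Proposition 1, a bound for arbitrary families needs some term that does not vanish with $n$, such as $\kappa$ or $\alpha$.

## 4 Tightness of the Corrected Bound

The family in Proposition 1 is neither convex nor well specified. One might hope that these assumptions restore the Claim. They do not, even together.

**Proposition 3.** *Fix $\gamma\ge6$, $m=1/\gamma$ and $\delta\in(0,1)$. There is a distribution with orthogonal $Z_1,Z_2$, smooth densities, uniform binary labels and $1/p(x|y),\,1/p(y|x)<\gamma$, and there are convex families $\mathcal W_n\ni w_x$ with values in $(m,1-m)^2$, such that*
$$
\varepsilon\to0\qquad\text{and}\qquad\Pr\Big(G(\hat w)\ge\tfrac1{20}\sqrt{\gamma\varepsilon}\Big)\to1
$$
*as $n\to\infty$ through the cubes.*

The proof is in Appendix A.4. It follows that the term $\sqrt{2\gamma\varepsilon}$ is optimal up to an absolute constant. In particular, no factor depending only on $\gamma$ and $m$ can replace $1+\gamma$ in the Claim. The reason is that $w_x$ is a stationary point of $R(w)$ but generally not of $R(w\setminus w_1)$. An error that costs second order before orthogonalization can cost first order after it.

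## 5 Related Works

**Classifier orthogonalization.** The closest work is Xu et al. (2022). From their argument we keep the two-step plan, the separation of the normalizer from the risk, and the idea of changing the label distribution at cost $\gamma$. We know of no earlier correction of their theorem.

**Products and ratios of classifiers.** The product rule of Section 3.1 appears in Kittler et al. (1998), and Clark et al. (2019) use it for de-biasing. Xiong et al. (2021) study how miscalibration of the divisor affects the resulting classifier. Here the divisor is fixed and the numerator is estimated.

**Log loss under misspecification.** The condition $\kappa=0$ is the $1$-central condition of van Erven et al. (2015), which Li (1999) established for convex models. Li, Han and Jun (2026) use a two-element class to show a different square-root loss, in the $L_1$ error of misspecified log-loss minimization.

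**Change of measure.** Writing an entropy with a nonnegative integrand before changing the measure is the device behind the perturbation lemma of Holley and Stroock (1987). Our use of $t-1-\log t$ applies the same idea to classifier orthogonalization.

## 6 Conclusion

Classifier orthogonalization is exact at the population level, but its published generalization bound is false. One identity gives a corrected bound on the risk difference together with a bound in KL divergence. For convex or well-specified families, the first has an unavoidable square-root term and the second has the rate originally claimed.

## A Proofs

We use three standard inequalities. The third is needed only for Proposition 3.

- **Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). $\mathbb E\sup_{w\in\mathcal W}(R-\hat R)(w)\le2\mathfrak R_n$.
- **Bounded differences** (McDiarmid, 1989). If changing any one of $n$ independent inputs changes $F$ by at most $c$, then $F\le\mathbb EF+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.
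- **Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9, after rescaling coordinates). If each $\varphi_t$ is $L_t$-Lipschitz and $T\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{u\in T}\sum_t\sigma_t\varphi_t(u_t)\le\mathbb E\sup_{u\in T}\sum_t\sigma_tL_tu_t$.

In both examples, $Y$ is uniform on $\{\pm1\}$ and $X=(Z_1,Z_2)\in(-\frac12,\frac12)^2$. For a function $s$ with $|s|<1$, let $[s]$ be the classifier with entries $(1+ys(x))/2$. Formula (1) becomes
$$
[s]\setminus[a]=\Big[\frac{s-a}{1-sa}\Big]. \tag{4}
$$

### A.1 Proof for Proposition 1

*Step 1: a tie before orthogonalization.* Let
$$
p(x|y)=(1+yz_1)(1+yz_2).
$$
Then $Z_1,Z_2$ are orthogonal, $w_i=[z_i]$ and $p(x)=1+z_1z_2$. We have $p(x|y)>\frac14$. The posterior odds lie in $(\frac19,9)$, so $p(y|x)>\frac1{10}$.

Swapping $z_1$ and $z_2$ preserves the distribution and exchanges $w_1$ and $w_2$. Hence $R(w_1)=R(w_2)$, and the atomless variable $\hat R(w_1)-\hat R(w_2)$ is symmetric about $0$. Whichever element is chosen as $w^*$, the empirical minimizer is the other one with probability $\frac12$.

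*Step 2: a gap after orthogonalization.* By (4), $w_1\setminus w_1=[0]$ and $w_2\setminus w_1=[\tau]$, where $\tau=(z_2-z_1)/(1-z_1z_2)$. The swap reverses the sign of $\tau$, so
$$
R([\tau])-R([0])=-\mathbb E\log(1+Y\tau)=-\tfrac12\mathbb E\log(1-\tau^2)\ge\tfrac12\mathbb E\tau^2 .
$$
For $|u|<1$ we have $(1+3u)(1-u)^2=1+u-u^2(5-3u)\le1+u$. Taking $u=z_1z_2$ gives
$$
\mathbb E\tau^2\ge\iint(z_2-z_1)^2(1+3z_1z_2)\,dz_1dz_2=\frac16-\frac1{24}=\frac18 .
$$
So $|G(\hat w)|\ge\frac1{16}$ exactly when $\hat w\ne w^*$.

*Step 3: comparison with the Claim.* The losses of the two classifiers differ by at most $\log3$. For centered variables $A,B$ we have $\mathbb E\max(A,B)=\frac12\mathbb E|A-B|$. Cauchy–Schwarz therefore gives $2\mathfrak R_n\le(\log3)/\sqrt n$. For $n\ge2^{20}$,
$$
(1+\gamma)\varepsilon\le\frac{11\big(\log3+(2\log4)^{3/2}\big)}{\sqrt n}<\frac{63}{1024}<\frac1{16}.
$$
The claimed inequality thus fails with probability $\frac12>\delta$.

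To remove the tie, fix $n\ge2^{20}$ and replace $w_2$ by $[sz_2]$ with $0<s<1$. Since $w_2$ is the unique optimal classifier based on $Z_2$, the only risk minimizer in the new family is $w_1$. The estimate for $\varepsilon$ is unchanged. As $s\uparrow1$, dominated convergence gives $\Pr(\hat w=[sz_2])\to\frac12$ and $G([sz_2])\to R([\tau])-R([0])\ge\frac1{16}$. Hence the Claim fails for $s$ close to $1$. ∎

### A.2 Proof for Theorem 1

*Step 1: the excess risk.* This step is standard (cf. Bartlett and Mendelson, 2002). Since $\hat R(\hat w)\le\hat R(w^*)$,
$$
0\le\mathcal E:=R(\hat w)-R(w^*)\le\sup_{w\in\mathcal W}\big[(R-\hat R)(w)-(R-\hat R)(w^*)\big].
$$
The right side has mean at most $2\mathfrak R_n$ by symmetrization. Replacing one sample changes it by at most $\frac2n\log\frac1m$. By bounded differences, $\mathcal E\le\varepsilon$ with probability at least $1-\delta$. Fix a sample for which this holds.

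*Step 2: orthogonalization.* Suppress the argument $x$, and put
$$
r_y=\frac{\hat w_y}{w^*_y},\qquad v=w^*\setminus w_1,\qquad\bar r=\sum_yv_yr_y,\qquad\psi(t)=t-1-\log t\ge0 .
$$
By (1), $(\hat w\setminus w_1)_y=v_yr_y/\bar r$. Hence
$$
G(\hat w)=\mathcal E+\mathbb E\log\bar r, \tag{5}
$$
and $\mathrm{KL}(v\,\|\,\hat w\setminus w_1)=\log\bar r-\sum_yv_y\log r_y$. Add $\psi(\bar r)$ to the latter and use $v_y\le1\le\gamma\,p(y|x)$:
$$
\mathrm{KL}(v\,\|\,\hat w\setminus w_1)+\psi(\bar r)=\sum_yv_y\,\psi(r_y)\le\gamma\sum_yp(y|x)\,\psi(r_y). \tag{6}
$$
The right side has expectation $\gamma(\mathbb Er_Y-1+\mathcal E)\le\gamma(\kappa+\varepsilon)$. Both terms on the left are nonnegative. This proves (3), and it also shows that $\mathbb E\psi(\bar r)\le\gamma(\varepsilon+\kappa)$.

Now (2) follows from (5), Jensen's inequality and the scalar bound
$$
|\log t|\le\psi(t)+\sqrt{2\psi(t)} .
$$
For $t\ge1$, this bound holds because $\psi(t)\ge\frac12\log^2t$ by the exponential series. For $t\le1$, it holds because $|\log t|=\psi(t)+(1-t)$ and $\psi(t)=\int_t^1\frac{1-s}{s}\,ds\ge\frac12(1-t)^2$.

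The last sentence of the theorem follows from the Remark in Section 2. ∎

### A.3 Proof for Proposition 2

Step 1 and identity (5) above do not use $\gamma$. The number $\bar r$ is an average of the $r_y$, and the logarithm is $m^{-1/2}$-Lipschitz on $[\sqrt m,1]$. Taking square roots entrywise, we get
$$
|\log\bar r|\le\max_y|\log r_y|\le\frac2{\sqrt m}\Big(\big\|\sqrt{\hat w}-\sqrt{w_x}\big\|_2+\big\|\sqrt{w^*}-\sqrt{w_x}\big\|_2\Big).
$$
For probability vectors $p,q$, the inequality $-\log t\ge2(1-\sqrt t)$ gives $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. Also $\mathbb E\,\mathrm{KL}(w_x\|w)=R(w)-R(w_x)$. By Jensen's inequality, the two norms have means at most $\sqrt{\alpha+\mathcal E}$ and $\sqrt\alpha$. Substitute these in (5) and use $\mathcal E\le\varepsilon$. ∎

### A.4 Proof for Proposition 3

*Step 1: the construction.* All integrals are over $(-\frac12,\frac12)$. Let $b=1-2/\gamma$ and $a(z)=b\tanh(Mz)$. Since $a$ is odd,
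$$
I:=\int\frac{a^2}{1+a}=\int\frac{a^2}{1-a^2}\ \longrightarrow\ \frac{(\gamma-2)^2}{4(\gamma-1)}\qquad(M\to\infty).
$$
For $\gamma\ge6$ the limit exceeds $\gamma/8$. Fix $M$ with $I>\gamma/8$.

Let $p(x|y)=1+ya(z_1)$. Then $Z_2$ is uniform and independent of $(Z_1,Y)$, we have $w_x=w_1=[a(z_1)]$, and both overlap conditions hold. Put $U=Ya(Z_1)$. By oddness, for every bounded measurable $h$,
$$
\mathbb Eh(U)=\int h(a)(1+a). \tag{7}
$$

Let $n=N^3$ with $N\ge2$, and set $k=N^2$ and $\eta=(IN)^{-1/2}<1$. Split the range of $z_2$ into $k$ equal cells, and let $j(x)$ be the index of the cell containing $z_2$. Define
$$
\mathcal W_n=\{w_\theta:\theta\in[0,\eta]^k\},\qquad w_\theta=\big[(1-\theta_{j(x)})\,a(z_1)\big].
$$
This family is convex and takes values in $(m,1-m)^2$. It contains $w^*=w_x$, at $\theta=0$. All limits below are as $N\to\infty$.

*Step 2: the complexity.* Let $U_t$ be the value of $U$ at sample $t$. The loss at this sample is $\log2-\log(1+(1-\theta_{j(x_t)})U_t)$. As a function of $\theta_{j(x_t)}\in[0,\eta]$, it is Lipschitz with constant
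$$
L_t=\frac{|U_t|}{(1-\eta)(1+U_t)} .
$$
By (7), $\mathbb EL_t^2=I/(1-\eta)^2$. Contraction, symmetry of the signs and Cauchy–Schwarz give
$$
\mathfrak R_n\le\frac\eta n\sum_{j=1}^k\mathbb E\Big(\sum_{t:\,j(x_t)=j}\sigma_tL_t\Big)_+\le\frac{\eta k}{2n}\cdot\frac{\sqrt{NI}}{1-\eta}=\frac1{2N(1-\eta)} .
$$
The other term of $\varepsilon$ is $O(N^{-3/2})$. Hence $\varepsilon\le(1+o(1))/N$.

*Step 3: the empirical minimizer.* The log-likelihood is a sum over cells of concave functions of $\theta_j$. The derivative of the $j$th function at $\eta$ is
$$
S_j=\sum_{t=1}^nV_t\,\mathbf 1\{j(x_t)=j\},\qquad V_t=\frac{-U_t}{1+(1-\eta)U_t}.
$$
If $S_j>0$, every empirical minimizer has $\hat\theta_j=\eta$. By (7) and $\int a=0$,
$$
\mathbb EV_t=-\eta\int\frac{a^2}{1+(1-\eta)a}=-\eta\,(I+o(1)),\qquad\mathbb EV_t^2=I+o(1).
$$
Each $V_t$ is independent of its cell index. It follows that $\eta S_1$ and $\eta S_2$ have means tending to $-1$, variances tending to $1$, and covariance $-\eta^2n(\mathbb EV_t)^2/k^2\to0$. Their summands are bounded by $\eta\gamma\to0$. By the Lindeberg central limit theorem, $(\eta S_1,\eta S_2)$ converges in law to a pair of independent $\mathcal N(-1,1)$ variables.

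Let $\rho$ be the fraction of cells with $S_j>0$, and let $q=\Pr(\mathcal N(-1,1)>0)>0.15$. The $S_j$ are exchangeable, so $\mathbb E\rho\to q$ and $\mathbb E\rho^2\to q^2$. Hence $\rho\to q$ in probability.

*Step 4: the risk difference.* Using (4), then $-\log(1-u)\ge u$, then (7) and oddness,
$$
G(w_\theta)=-\frac1k\sum_{j=1}^k\mathbb E\log\Big(1-\frac{\theta_jU}{1-(1-\theta_j)U^2}\Big)\ge\frac1k\sum_{j=1}^k\theta_j\int\frac{a^2}{1-(1-\theta_j)a^2}.
$$
Every term on the right is nonnegative. Keeping only the cells with $S_j>0$ gives
$$
G(\hat w)\ge\rho\,\eta\,(I-o(1))=\rho\,(1-o(1))\sqrt{I/N}\ge\rho\,(1-o(1))\sqrt{\gamma\varepsilon/8}.
$$
Since $\rho\to q$ in probability and $q/\sqrt8>\frac1{20}$, the proposition follows. ∎
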